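# Exact Conditions for Intersecting and Sampling Constraint Manifolds of Constant Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based task and motion planners satisfy networks of equality constraints by composing samplers for the individual constraints. Garrett, Lozano-Pérez and Kaelbling (2018) showed that the constraints intersect in a submanifold when they form an acyclic network of submersions. We prove the same conclusion under a strictly weaker hypothesis. For constraints whose coordinate projections have constant rank, we then give an exact condition. Call a change of coordinates on each parameter, made separately in each constraint, a *recalibration*. We show that three properties are equivalent: an efficiently computable set of parameters, the *core*, is empty; the intersection is a submanifold after every recalibration; and after every recalibration, composing any dense conditional samplers almost surely finds a solution if one exists. When the core is nonempty, an arbitrarily small random recalibration of a neighborhood of a solution preserves satisfiability, yet finitely many blackbox calls find an exact solution there with probability zero. For randomly recalibrated bounded semialgebraic constraints, with no rank assumption, composing dense samplers for their constant-rank pieces almost surely succeeds whenever a blackbox algorithm does.

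## 1 Introduction

A manipulation plan must satisfy equality constraints on grasps, placements, kinematics and trajectories. Its solutions therefore have measure zero, and a planner has to sample the intersection of the constraints directly. The intersection changes with the sequence of actions, so it is desirable to understand it from the constraints taken one at a time.

Garrett et al. (2018) gave a way to do this. Their main theorem states that the intersection is a submanifold if the constraints can be listed so that each is a submersion onto the parameters already chosen. They also show that dense conditional samplers then cover the intersection. The condition is only sufficient. It leaves open which other networks can be handled, and whether a better use of the same samplers could handle all of them.

On the theoretical side, we weaken the hypothesis by ordering parameters instead of constraints (Theorem 1). For constraints whose coordinate projections have constant rank, we then determine exactly when the individual constraints guarantee a submanifold (Theorem 2). Here a guarantee must survive independent changes of coordinates in the different constraints, as the earlier condition does.

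On the algorithmic side, we show that the same condition decides whether dense conditional samplers are guaranteed to solve such a network (Theorems 3 and 4). The negative half applies to all randomized blackbox algorithms that must return an exact solution. It implies that composition is as powerful as any of them on randomly recalibrated bounded semialgebraic constraints (Theorem 5). The condition can be checked efficiently for one plan skeleton, and by a finite automaton for all skeletons at once (Theorem 6).

## 2 Related Work

Garrett et al. (2018) introduced conditional constraint manifolds and acyclic sampling networks, and theirs is the closest result to ours. Garrett et al. (2020) give algorithms that are complete relative to the facts that a set of samplers can certify. They do not characterize the constraint networks for which those facts include a solution. Acyclic sampling networks are also the model of composition in the survey of Garrett et al. (2021).

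Shen et al. (2025) initialize a gradient-based optimizer with an acyclic sampling network. Their method handles coupled constraints, but uses differentiable descriptions and accepts solutions up to a tolerance. Duong et al. (2026) prove asymptotic optimality for multi-robot problems, assuming that each required transition stratum can be sampled. We ask when a sampler for an intersection can be assembled from samplers for its factors.

Yang et al. (2026) prove that clean intersection and intrinsic transversality are equivalent for two manifolds. Both conditions refer to the manifolds jointly. Nijholt and Sclosa (2024) bound the dimension of a solution set from the graph of its equations. They need no smoothness, and do not decide whether the set is a manifold.

The combinatorial ideas that we use are old. The two passes that compute the core adapt *propagation of known states* and *propagation of degrees of freedom* from constraint solving (Sutherland 1963; Borning 1981; Vander Zanden 1996). For scalar equations in scalar parameters, Theorem 1 reduces to the classical triangularity criterion for a zero pattern to force full rank (see Hershkowitz and Schneider 1993). Stopping sets come from erasure decoding (Di et al. 2002). Hiding a structure behind random encodings follows the generic group model of Shoup (1997). The main new content here is necessity: when propagation stalls, both the manifold property and exact sampling can fail.

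## 3 Factored Transition Systems

We use the model of Garrett et al. (2018). States and controls are tuples of variables. A transition is legal if it satisfies one of finitely many *clauses*, each a conjunction of constraints. A sequence of clauses is a *plan skeleton*. Together with the initial and goal constraints, it defines a constraint satisfaction problem on a finite set $\Theta$ of parameters.

Each parameter $p$ ranges over a smooth manifold $Z_p$ of dimension $d_p$, with $d_p=0$ for a discrete parameter. Write $Z_B=\prod_{p\in B}Z_p$. Manifolds are second countable and have no boundary, and submanifolds are embedded. The empty set counts as a submanifold of every codimension.

**Definition 1.** A *network* is a list of nonempty submanifolds $M_j\subseteq Z_{P_j}$, $j=1,\dots,n$, with $\bigcup_jP_j=\Theta$. Its *intersection* is
$$S=\{z\in Z_\Theta : z_{P_j}\in M_j\text{ for all }j\}.$$

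Call a network *acyclic* if, after renumbering, each $P_j$ splits into inputs $I_j$ and outputs $O_j$ such that:

- the sets $O_j$ partition $\Theta$;
- $I_j\subseteq O_1\cup\dots\cup O_{j-1}$;
- the projection $M_j\to Z_{I_j}$ is a submersion.

Theorem 1 of Garrett et al. (2018) states that the intersection of an acyclic network is a submanifold of codimension $\sum_j\operatorname{codim}M_j$.

## 4 Example Networks

### 4.1 Feedback

A robot makes displacements $u_1,u_2,u_3$ and visits positions $y_1,y_2,y_3$. After the first step it follows a feedback policy:
$$\mathit{Motion}=\{y_1=u_1,\ y_2=y_1+u_2,\ y_3=y_2+u_3\},$$
$$\mathit{Policy}=\{u_2=-y_1/2,\ u_3=-y_2/2\}.$$
Whichever constraint is listed later must take $y_1,u_2,y_2,u_3$ as inputs, and neither is a submersion onto them. The network is therefore not acyclic for any choice of inputs. Its intersection is nevertheless a line, which can be sampled in the order $u_1,y_1,u_2,y_2,u_3,y_3$ by alternating between the constraints.

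### 4.2 Closed Loop

Garrett et al. (2018) observe that their conditioning strategy fails for the lines $x+y=0$ and $x-y=1$. The lines meet in one point, but this depends on their relative position. Replacing $y$ by $-y-1$ in the second constraint makes them coincide. A further smooth change can make them meet in a Cantor set. We will show that the sampling failure and the geometric failure have the same cause.

## 5 Sampling-Based Planning

### 5.1 Individual Constraints

We first make precise what it means to use only the individual constraints. Such an argument may use the shape of each $M_j$, but not how the coordinates of two constraints are aligned on a shared parameter.

**Definition 2.** A *recalibration* $g$ consists of open sets $U_p\subseteq Z_p$ and, for each $j$ and $p\in P_j$, a diffeomorphism $g_{jp}$ from $U_p$ onto an open subset of $Z_p$. Let $g_j=\prod_{p\in P_j}g_{jp}$. The recalibrated constraints are $M_j^g=g_j^{-1}(M_j)$, and their intersection is $S^g$.

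Recalibrations can be composed, and they preserve acyclicity. Any points $m_j\in M_j$ can be made into a common solution by a recalibration on small coordinate balls.

### 5.2 Intersection of Manifolds

**Topological Tools:** A *conormal* of $M_j$ at a point is a covector $\xi=(\xi_p)_{p\in P_j}$ that vanishes on the tangent space of $M_j$. We set $\xi_p=0$ for $p\notin P_j$. The *support* of $\xi$ is $\{p:\xi_p\ne0\}$.

The constraints are *transverse* at $z\in S$ if conormals $\xi_j$ of the $M_j$ at $z$ can sum to zero only when all are zero. Equivalently, if $M_j$ is locally the zero set of a submersion $f_j$, then $(f_1,\dots,f_n)$ is a submersion at $z$. In that case $S$ is a submanifold of codimension $\sum_j\operatorname{codim}M_j$ near $z$. We also use the constant rank theorem and Sard's theorem (Lee 2013).

**Sampling Orders:** At a given point of $M_j$, let $c_j(B)$ be the dimension of the space of conormals supported in $B\subseteq\Theta$. Thus
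$$c_j(B)=\dim Z_{B\cap P_j}-\operatorname{rank}\,(M_j\to Z_{B\cap P_j}).$$
Define
$$e_j(p\mid B)=c_j(B\cup\{p\})-c_j(B\setminus\{p\}).$$
This is the dimension of the space of components $\xi_p$ of conormals supported in $B\cup\{p\}$, so it is nondecreasing in $B$. Intuitively, it counts the equations that $M_j$ imposes on $p$ once $B$ has been chosen.

**Definition 3.** For $p\in P_j$, constraint $M_j$ *restricts* $p$ given $B$ if $e_j(p\mid B)>0$. It *fixes* $p$ given $B$ if $e_j(p\mid B)=d_p$.

**Definition 4.** A *sampling order* is an ordering of $\Theta$ with a distinguished initial segment, such that, given its predecessors, each parameter in the segment is fixed by some constraint and each later parameter is restricted by at most one constraint. The order is *strict* if the segment is empty.

**Definition 5.** A nonempty set $A\subseteq\Theta$ is a *stopping set* if each $p\in A$ is restricted by at least two constraints given $A$.

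Recalibration preserves the supports of conormals, so it preserves all of these notions at corresponding points.

**Theorem 1.** *For any network and any $z\in S$, the following are equivalent.*

1. *There is a strict sampling order at $z$.*
2. *There is no stopping set at $z$.*
3. *The constraints are transverse at $z$ after every recalibration that fixes $z$.*

*If these hold at every $z\in S$, then $S$ is a submanifold of codimension $\sum_j\operatorname{codim}M_j$.*

*Proof.* (2)⇒(1). Since $\Theta$ is not a stopping set, some parameter is restricted by at most one constraint given all the others. Place it last and repeat with the remaining parameters.

(1)⇒(3). The order remains strict after recalibration. Suppose $\sum_j\xi_j=0$ with some $\xi_j\neq0$, and let $p$ be the last parameter in any of the supports. At least two of the components $\xi_{j,p}$ are nonzero. The corresponding constraints both restrict $p$ given its predecessors, a contradiction.

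(3)⇒(2). Suppose $A$ is a stopping set, and use charts centered at $z$. A real vector space is not a finite union of proper subspaces. Hence each $M_j$ has a conormal $\xi_j$, supported in $A$, with $\xi_{j,p}\ne0$ for every $p\in A$ that $M_j$ restricts given $A$.

For each $p\in A$, at least two of the $\xi_{j,p}$ are nonzero. Choose invertible matrices $G_{jp}$ so that the corresponding covectors $\xi_{j,p}G_{jp}$ are multiples of one covector, with nonzero coefficients that sum to zero. Let all other $G_{jp}$ be the identity. After this linear recalibration the conormals sum to zero, so transversality fails.

The last assertion follows from (3) with the identity recalibration. ∎

Theorem 1 contains the theorem of Garrett et al. (2018). In an acyclic network, list the parameters block by block as $O_1,\dots,O_n$. Suppose $M_j$ restricts $p\in O_i$ given its predecessors, with $j\ne i$. Then $j>i$, and $M_j$ has a nonzero conormal supported in $I_j$. This contradicts the submersion hypothesis. The containment is strict by the example in Section 4.1.

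**Regular Constraints:** Transversality is not necessary for a submanifold. For example, an object at a known pose may also be constrained to rest on a table. To obtain an exact condition, we assume that the ranks do not vary.

**Definition 6.** $M_j$ is *regular* if the projection $M_j\to Z_B$ has constant rank for every $B\subseteq P_j$. A network is regular if all of its constraints are.

For a regular network, $c_j$ and $e_j$ do not depend on the point, and the following sets are well defined by monotonicity.

**Definition 7.** The *frozen set* $F$ is the smallest set that contains every parameter fixed by some constraint given $F$. The *core* $A$ is the largest subset of $\Theta\setminus F$ whose members are each restricted by at least two constraints given $F\cup A$.

The set $F$ is obtained from $\emptyset$ by inserting fixed parameters one at a time. We always list $F$ in such an order.

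**Lemma 1.** *Let $M_j$ be regular, order its parameters, and take charts on the $Z_p$ centered at a point of $M_j$. The coordinates of each $z_p$ split into free coordinates $z_p'$ and $e_j(p\mid\{q:q<p\})$ bound coordinates $z_p''$ so that, near $0$, $M_j$ is given by*
$$z_p''=\varphi_{jp}\big((z_q')_{q\le p}\big),\qquad p\in P_j,\tag{1}$$
*with smooth $\varphi_{jp}$.*

*Proof.* Go through the scalar coordinates in order. Call one free if its differential on $T_0M_j$ is independent of the earlier ones. The free coordinates form a chart of $M_j$, which is therefore locally a graph over a box.

The number of free coordinates belonging to parameters $q\le p$ is the rank of the projection onto those parameters. This gives the stated count. Because the rank is constant, $dz_p''$ lies in the span of their differentials throughout a small box. Hence $z_p''$ does not depend on later free coordinates. ∎

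We call (1) the *equation of $M_j$ at $p$*. It is vacuous unless $M_j$ restricts $p$ given its predecessors. The next lemma removes the frozen parameters.

**Lemma 2.** *In a regular network, take charts centered at a point of $S$ and shrink each $Z_p$ to a sufficiently small ball. Let $M_j'$ be the slice of $M_j$ at $z_F=0$. These slices form a regular network on $\Theta\setminus F$, with intersection $S'$, such that:*

1. *each projection $M_j'\to Z_p$, $p\in P_j\setminus F$, has positive rank;*
2. *the core $A$, if nonempty, is a stopping set;*
3. *$S^g=\{0\}\times S'^g$ for every recalibration that is the identity on the frozen parameters.*

*Proof.* By the constant rank theorem, $M_j'$ is a manifold whose tangent vectors are those of $M_j$ that vanish on $F$. It follows that $e_j'(p\mid B)=e_j(p\mid F\cup B)$. This gives regularity, and claims 1 and 2 follow from Definition 7.

Apply Lemma 1 with $F$ listed first. For each $p\in F$, some constraint has no free coordinate at $p$. Its equation forces $z_p=0$ once the earlier frozen parameters are $0$. Claim 3 follows by induction along $F$. ∎

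We can now state the main theorem.

**Theorem 2.** *For a regular network, the following are equivalent.*

1. *The core is empty.*
2. *There is a sampling order.*
3. *$S^g$ is a submanifold for every recalibration $g$.*

*If these hold, then*
$$\operatorname{codim}S=\dim Z_F+\sum_j\big(\operatorname{codim}M_j-c_j(F)\big).\tag{2}$$
*If they fail, then some $S^g$ has a point near which it is not even a $C^1$ submanifold.*

*Proof.* (1)⇒(2). Take $F$ as the initial segment. Every nonempty $B\subseteq\Theta\setminus F$ contains a parameter restricted by at most one constraint given $F\cup B$. Use this to fill the order from the end.

(2)⇒(3). The order survives recalibration, so it suffices to treat $S$. Apply Lemma 1 to all constraints at a point of $S$. As in Lemma 2, the equations on the initial segment are together equivalent to setting its parameters to $0$.

At each later $p$, at most one constraint has an equation. Replace its bound coordinates $z_p''$ by $z_p''-\varphi_{jp}$. These substitutions have a triangular Jacobian with unit diagonal, so they define a chart. In this chart $S$ is a coordinate subspace whose dimension does not depend on the point. When the initial segment is $F$, summing the $e_j$ along the order gives (2).

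(3)⇒(1). Assume the core is nonempty. We construct a singular point. Recalibrate so that $0\in S$, and pass to the network of Lemma 2. It has a stopping set, and each constraint projects with positive rank to each of its parameters. We drop the primes and distinguish two cases.

*Case 1: some recalibration is transverse at some point of its intersection.* Apply it and center the charts at that point. By the proof of Theorem 1, a linear recalibration destroys transversality. Factor its matrices into elementary matrices and apply these one at a time. Stop at the first network that is not transverse at $0$.

Let $L$ be the differential at $0$ of defining maps $(f_1,\dots,f_n)$ for this network. It is not surjective. However, there are $j$, $p\in P_j$, a vector $b$ and a covector $\alpha$ such that the recalibration $z_p\mapsto z_p+\alpha(z_p)b$ of $M_j$ restores transversality.

Define $\Phi(z,\rho)$, for $\rho\in\mathbb R$, by evaluating $(f_1,\dots,f_n)$ with $z_p$ replaced by $z_p+\rho b$ in $f_j$ only. Put $w=\partial_\rho\Phi(0)$. The map $v\mapsto Lv+\alpha(v_p)w$ is surjective. Therefore $w\notin\operatorname{im}L$ and $d\Phi(0)$ is surjective. Near $0$, the set $W=\Phi^{-1}(0)$ is thus a manifold with
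$$T_0W=\ker L\times\{0\}.$$

Solving $Lv+\alpha(v_p)w=w$ gives $\alpha(v_p)=1$ and $Lv=0$. Hence $s=\alpha(z_p)$ extends to coordinates $(s,t)\in\mathbb R\times\mathbb R^k$ on $W$, centered at $0$, with $k\ge0$. On $W$ we have $\rho=h(s,t)$, where $h(0)=0$ and $dh(0)=0$.

For any smooth $\phi$ with $\phi(0)=\phi'(0)=0$, recalibrate $M_j$ near $0$ by $z_p\mapsto z_p+\phi(\alpha(z_p))b$. The embedding $z\mapsto(z,\phi(\alpha(z_p)))$ identifies the resulting intersection, near $0$, with
$$Y=\{(s,t):h(s,t)=\phi(s)\}.$$
It remains to choose $\phi$ so that $Y$ is not a $C^1$ submanifold near $0$.

Suppose first that $h(0,t_i)\ne0$ for some sequence $t_i\to0$. Passing to a subsequence, and changing the signs of $h$ and $\phi$ if necessary, assume $h(0,t_i)>0$. Take $\phi(s)=\lambda s^2$, with $\lambda$ so large that $Q=\phi-h$ satisfies $\partial_s^2Q(0)>0$. Then $Q(0,t_i)<0$, while $Q(\pm\delta,t_i)>0$ for each small $\delta>0$ and all large $i$.

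So $Y$ contains points $(s_i^-,t_i)$ and $(s_i^+,t_i)$ tending to $0$, with $s_i^-<0<s_i^+$. If $Y$ were a $C^1$ submanifold, the direction $\partial_s$ of these chords would be tangent at $0$. Since $dQ(0)=0$, a $C^1$ curve in $Y$ with that velocity would have $Q=\tfrac12\partial_s^2Q(0)\tau^2+o(\tau^2)$ at time $\tau$. This contradicts $Q=0$ on $Y$.

Otherwise $h(0,t)=0$ for all small $t$, which includes the case $k=0$. Take
$$\phi(s)=h(s,0)+e^{-1/s^2}\sin(1/s).$$
Near $0$, the set $Y$ contains the hyperplane $s=0$ and the points $(1/(i\pi),0)$. A submanifold containing these has full tangent space, so it contains a neighborhood of $0$. But $(s,0)\notin Y$ whenever $\sin(1/s)\ne0$.

*Case 2: no recalibration is transverse at any point of its intersection.* By positivity of the ranks, each $T_0M_j$ contains a vector with all components nonzero. Take a curve $\gamma_j$ in $M_j$ with this velocity. Each component $\gamma_{jp}$ is an immersion near $0$. So there are local diffeomorphisms with $g_{jp}(tv_p)=\gamma_{jp}(t)$, where $v_p$ is the first basis vector of $\mathbb R^{d_p}$. After this recalibration, $S$ contains $tv$ for all small $t$.

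Let $t_i=2^{-i}$ for large $i$. By assumption, there are conormals $\xi_1^i,\dots,\xi_n^i$ at $t_iv$, not all zero, that sum to zero. Along a subsequence, $\xi^i_{j,p}\ne0$ for one fixed pair $(j,p)$. Choose vectors $b_i$ with $\xi^i_{j,p}(b_i)\ne0$, and let $s$ be the first coordinate of $z_p$.

There is a smooth $\beta:\mathbb R\to\mathbb R^{d_p}$, vanishing to infinite order at $0$, with $\beta(t_i)=0$ and $\beta'(t_i)=\epsilon_ib_i$ for some $\epsilon_i>0$. To obtain it, add functions with disjoint supports around the $t_i$ and let $\epsilon_i$ decrease fast enough. Recalibrate $M_j$ by $z_p\mapsto z_p+\beta(s)$.

The points $0$ and $t_iv$ remain solutions. The recalibrated conormals at $t_iv$ sum to $\epsilon_i\,\xi^i_{j,p}(b_i)\,ds$, a nonzero multiple of $ds$. If the intersection were a $C^1$ submanifold near $0$, then $ds$ would vanish on its tangent spaces at the $t_iv$, and hence at $0$. But $v$ is tangent at $0$ and $ds(v)=1$. ∎

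Theorem 2 is therefore the strongest result of its kind for regular networks. Any hypothesis that is preserved by recalibration and forces a submanifold implies that the core is empty.

Regularity cannot be dropped from (3)⇒(2). The constraints $y=x^3$ and $y=w^3$ have no sampling order at the origin in which $y$ is outside the initial segment. More decisively, consider
$$y=a+x^3,\qquad y=a+w^3,\qquad a^3=r^3,$$
with the last constraint understood as the line $a=r$: here the outcome depends on higher-order terms that the numbers $e_j$ do not record. We make no claim about an exact condition for irregular networks beyond Theorem 1, and the preceding sentences are motivation only. None of the results below depends on them.

## 6 Conditional Samplers

### 6.1 Composition

**Definition 8.** A *conditional sampler* for $M_j$ and $I\subseteq P_j$ takes an input $z_I$ and produces a sequence of points in the fiber $\{m\in M_j:m_I=z_I\}$. A call may return nothing. The sampler is *dense* if, for every input, the sequence is almost surely dense in the fiber.

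A value for $p$ is *generated* if it is the $p$-component of an output whose inputs were themselves generated. Samplers with $I=\emptyset$ start the process. A point is generated if all of its components are. Each sampler instance uses fresh randomness, so almost surely all of the countably many instances of dense samplers produce dense sequences.

**Theorem 3.** *Suppose a regular network has an empty core, and dense samplers are given for its constraints and their input sets. Then the generated points of $S$ are almost surely dense in $S$.*

*Proof.* Fix a sampling order. For each $p$, select a constraint that fixes it if $p$ is in the initial segment, and otherwise the constraint that restricts it. If there is none, select any constraint that mentions $p$. To sample $p$, call the selected constraint with its earlier parameters as inputs, and keep only the $p$-component of the output.

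Center charts at any point of $S$ and apply Lemma 1. Call an assignment to the parameters up to $p$ *consistent* if it satisfies the equations of all constraints at those parameters. We show by induction that consistent generated assignments come arbitrarily close to $0$.

Take a consistent assignment, close to $0$, to the parameters before $p$. Let $M_j$ be selected for $p$. Set its remaining free coordinates to $0$ and compute its remaining bound coordinates from (1). This gives a point near $0$ in the fiber being sampled. By density, the sampler returns a point arbitrarily close to it. The returned value of $p$ is small and satisfies the equation of $M_j$ at $p$.

If $p$ is outside the initial segment, there is no other equation at $p$. If it is inside, that value and all earlier ones equal $0$, so every equation at $p$ holds. This completes the induction. A consistent assignment to all parameters lies in $S$. ∎

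This proof uses constant rank only for the initial parts of the order. In an acyclic network those ranks are constant once each $O_j$ is treated as a single parameter. The proof therefore also covers the sampling theorem of Garrett et al. (2018, Theorem 2).

Probabilistic completeness extends accordingly. Suppose the constraints of some plan skeleton hold on a nonempty relatively open subset of the intersection in Theorem 3. A planner that eventually makes every composition of calls, and tests every generated assignment for every skeleton, then finds a plan in finite time almost surely.

### 6.2 Blackbox Algorithms

For the converse we allow much more than composition.

**Definition 9.** A *blackbox algorithm* knows the constraints $M_j$ and may use randomness and arbitrary Borel computations. It learns about $g$ only through *forward calls* $x\mapsto g_{jp}(x)$ and *inverse calls* $y\mapsto g_{jp}^{-1}(y)$. It succeeds if it returns a point of $S^g$ after finitely many calls.

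We use the following random recalibration. Let $D_r$ be the open ball of radius $r$ about $0$. Suppose that $Z_p=D_2\subset\mathbb R^{d_p}$ with $d_p\ge1$, and put $U_p=D_1$. For each $j$, let $H_j$ be a nonempty submanifold of $\prod_{p\in P_j}D_\epsilon$ that projects to each parameter with constant positive rank.

Independently draw $a_p$ uniformly from $D_\epsilon$ and $m_j$ from a density on $H_j$. For every nonzero multi-index $\kappa$, independently draw $u_{jp\kappa}$ uniformly from $D_{\epsilon/\kappa!}$. Set
$$g_{jp}(x)=m_{jp}+(x-a_p)+\sum_{|\kappa|\ge1}u_{jp\kappa}(x-a_p)^\kappa.\tag{3}$$

As $\epsilon\to0$, these maps tend to the identity in every $C^k$ norm on $\overline{D_3}$, uniformly over the draw. Take $\epsilon<1$ so small that $|g_{jp}(x)-x|\le\frac12$ and $\|dg_{jp}-I\|\le\frac12$ there. Then $g_{jp}$ embeds $D_3$ and maps $D_1$ into $D_2$. By the contraction principle, $g_{jp}(D_3)\supseteq D_2$. We answer all calls using the maps on $D_3$, which only helps the algorithm.

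**Lemma 3.** *If a regular network on these domains has a stopping set, every blackbox algorithm succeeds on the recalibration (3) with probability zero.*

*Proof.* Each call reveals a pair $(x,y)$ with $y=g_{jp}(x)$ on an *edge* $(j,p)$. We may assume that no pair is requested twice on an edge. We may also assume that, before returning $z$, the algorithm has revealed $(z_p,g_{jp}(z_p))$ on every edge.

Call a call on $(j,p)$ *exceptional* if one of the following holds.

- (a) It reveals $x=a_p$, or equivalently $y=m_{jp}$.
- (b) It is inverse, and its answer $x$ appeared earlier on some edge of $p$.
- (c) It is forward, and for some $B\subseteq P_j\setminus\{p\}$ given which $M_j$ restricts $p$, its answer together with values $y_q$ revealed earlier on the edges $(j,q)$, $q\in B$, lies in the projection of $M_j$ to $Z_{B\cup\{p\}}$.

Given the earlier calls, the answers in (b) form a finite set. Those in (c) form a null set by Sard's theorem, because each fiber of $M_j$ over $y_B$ projects to $Z_p$ with rank $d_p-e_j(p\mid B)<d_p$.

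*Almost surely no call is exceptional.* It suffices to treat the first $N$ calls, for each $N$. Condition on the algorithm's randomness and on the coefficients with $|\kappa|>N$. The remaining data $(a,m,u)$ have a density on a finite-dimensional manifold $\Omega$.

For a transcript $\tau$ of at most $N$ calls, let $\Omega_\tau$ be the set of data that produce $\tau$ with no call of type (a). Polynomials of degree at most $N$ interpolate arbitrary values at $N+1$ distinct points. So varying $u$ changes the values of $g_{jp}$ independently at any $N$ distinct points other than $a_p$. Consequently $\Omega_\tau$ is a submanifold, and $(a,m)$ restricts to a submersion on it.

If $\tau$ has fewer than $N$ calls, it determines the next call. The data for which that call has type (a) form a closed null subset of $\Omega_\tau$. This uses $d_p\ge1$ for a forward call, and the positive rank of $H_j\to Z_p$ for an inverse call.

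Off this subset, the answer is a submersion to $\mathbb R^{d_p}$. For a forward call this is again interpolation. For an inverse call, a variation $\delta g$ changes the answer by $-dg(x)^{-1}\delta g(x)$, and the same argument applies. The level sets of the answer are the manifolds $\Omega_{\tau'}$ for the extensions $\tau'$ of $\tau$.

By Fubini's theorem, a Borel set is null if it is null in almost every level set of a submersion. Now use downward induction on the length of a transcript $\tau$ with no exceptional call. It shows that the data leading to an exceptional call among the first $N$ are null in $\Omega_\tau$. The empty transcript gives the claim.

*Success requires an exceptional call.* Suppose the algorithm returns $z\in S^g$, and let $A$ be a stopping set. Consider the edges $(j,p)$ with $p\in A$ such that $M_j$ restricts $p$ given $A$. Among them, take the edge $(j,p)$ whose pair $(z_p,g_{jp}(z_p))$ was revealed last.

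Another such edge of $p$ revealed $z_p$ earlier. If the last call was inverse, it therefore has type (b).

Suppose it was forward. Let $B$ consist of the other parameters of $A$ that $M_j$ restricts given $A$. Every conormal of $M_j$ supported in $A$ is supported in $B\cup\{p\}$, so $M_j$ restricts $p$ given $B$. The values $g_{jq}(z_q)$ for $q\in B$ were revealed earlier, and $g_j(z_{P_j})\in M_j$. The call has type (c). ∎

**Theorem 4.** *Suppose a regular network has a nonempty core, and let $z\in S$. There is a random recalibration $g$ of a neighborhood of $z$, as close to the identity in any given $C^k$ norm as desired, such that $S^g$ is always nonempty and every blackbox algorithm succeeds with probability zero.*

*Consequently, for regular networks, the conditions of Theorem 2 are also equivalent to:*

4. *For every recalibration with $S^g\neq\emptyset$ and every family of dense samplers for the $M_j^g$ and their input sets, a point of $S^g$ is almost surely generated.*

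*Proof.* Apply Lemma 2 at $z$, rescale the balls to $D_2$, and leave the frozen parameters unchanged. Use (3) with $H_j=M_j'\cap\prod_pD_\epsilon$, which is allowed by claim 1 of that lemma. Then $g_j(a)=m_j\in M_j'$, so $a$ is a solution. Claims 2 and 3, together with Lemma 3, prove the first assertion.

Theorem 3 shows that an empty core implies (4). For the converse, suppose the core is nonempty. Recalibrate so that $S\ne\emptyset$, and draw $g$ as above.

Each $M_j$ has deterministic Borel dense samplers. To construct one, list $I$ first, cover $M_j$ by countably many boxes from Lemma 1, and try every box with all rational values of the free coordinates outside $I$. Apply $g$ to the inputs of these samplers and $g^{-1}$ to their outputs, discarding outputs outside the $U_p$. This gives dense samplers for the $M_j^g$.

The points they generate can be enumerated so that each is the output of a blackbox algorithm. Almost surely none of them lies in $S^g$, so (4) fails for some $g$. ∎

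### 6.3 Semialgebraic Constraints

Constraints in applications have inequalities and kinematic singularities. Every semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds (Bochnak et al. 1998, Section 2.9). On each of them, all coordinate projections have their maximal rank outside a closed semialgebraic subset of smaller dimension. By induction on dimension, a semialgebraic constraint can be partitioned into finitely many regular *pieces*.

**Theorem 5.** *Let $Z_p=D_2$ with $d_p\ge1$, and let $R_j\subseteq Z_{P_j}$ be semialgebraic constraints partitioned into regular pieces. Draw $g$ from (3) with $H_j=\prod_{p\in P_j}D_\epsilon$. Let $\mathcal E$ be the event that some choice of one piece per constraint has an empty core and a nonempty recalibrated intersection.*

1. *For every $g\in\mathcal E$, any dense samplers for the recalibrated pieces and their input sets almost surely generate a solution.*
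2. *For every blackbox algorithm, the event that it returns a solution while $g\notin\mathcal E$ has probability zero.*

*Proof.* The first claim is Theorem 3. Outside $\mathcal E$, every solution belongs to a choice of pieces with a nonempty core. Such a choice has no sampling order, by Theorem 2. It therefore has a stopping set, by the argument for (2)⇒(1) in Theorem 1. Apply Lemma 3 to each of these finitely many choices. ∎

In this model, no blackbox algorithm solves a larger set of instances than composition does, up to probability zero. No robust feasibility assumption is needed.

## 7 Algorithms

### 7.1 One Plan Skeleton

The core of a regular network is computed in two passes.

```
CORE(M_1, ..., M_n):
  F = {}
  while some p outside F is fixed by a constraint given F:
      add p to F
  A = Θ \ F
  while some p in A is restricted by at most one constraint given F ∪ A:
      remove p from A
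  return F, A
```

By monotonicity, the first loop adds only frozen parameters and the second never removes a member of the core. The output is therefore that of Definition 7. If $A$ is empty, then $F$ followed by the removed parameters in reverse is a sampling order.

A constraint needs to be reexamined only when one of its parameters changes status. The procedure thus uses $O(\sum_j|P_j|^2)$ rank evaluations. It requires one tangent space for each constraint and no common solution.

### 7.2 All Plan Skeletons

A domain has infinitely many skeletons, but they can be checked together.

**Theorem 6.** *Suppose the clauses and the initial and goal conditions of a factored transition system consist of finitely many regular constraint manifolds. Then the plan skeletons with an empty core are recognized by a finite automaton, computable from the numbers $c_j(B)$. In particular, it is decidable whether every skeleton has an empty core.*

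*Proof.* Write a skeleton as a word, with an extra first letter for the initial state. Include the parameter domains as constraints of codimension zero. A parameter is a position in the word together with one of finitely many variable names. A set of parameters is thus a finite tuple of sets of positions.

Whether $p$ is fixed, or restricted twice, given $B$ depends only on the letters and on $B$ at the position of $p$ and its neighbors, and on whether that position is last. These properties are first-order definable. By Definition 7, emptiness of the core is then definable in monadic second-order logic. Every language of finite words definable in that logic is effectively regular (Büchi 1960). ∎

## 8 Conclusion

We weakened the acyclicity hypothesis for intersections of constraint manifolds. For regular networks, a single obstruction, the core, decides both whether every recalibration has a smooth intersection and whether dense conditional samplers always find a solution. A nonempty core indicates that a guarantee requires joint information about several constraints.

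### 8.1 Future Work

Our necessity results recalibrate each occurrence of a constraint independently. They do not exclude criteria that exploit a shared metric or orientation, or the repetition of one manifold along a plan. The lower bound concerns exact solutions, and the number of calls needed to solve a core within a tolerance remains to be determined. An exact submanifold condition for irregular constraints is also open. In particular, the remark on regularity after Theorem 2 is unproved motivation, not a result of this paper.
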